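# Limit Laws for Regularized Optimal Transport Plans and Maps without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seguy et al. (2018) proved that entropy-regularized optimal transport (OT) plans between discrete approximations of two measures, and their barycentric projections, are consistent when the regularization vanishes sufficiently fast. We find the limiting distribution of the rescaled error for independent samples of size $n$ in dimension $d\ge5$. The source is any compactly supported measure with a density, the target is any compactly supported measure, and the cost is smooth and twisted. The Monge map may be discontinuous. If $\varepsilon_n\log n=o(n^{-2/d})$, the error multiplied by $n^{1/d}$ has a limit law, which is trivial exactly when the target is singular. For measures of finite entropy we treat every rate of decay of $\varepsilon_n$. The error of the plan then passes from a Poisson matching law to a Gaussian law as $\varepsilon_n$ crosses $n^{-2/d}$.

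## 1 Introduction

**Learning a map from samples.** A standard way to estimate the Monge map $T$ between two distributions is to solve regularized OT between two samples and average the targets assigned to each source point. Seguy et al. (2018, Theorems 1 and 2) justified this procedure by proving weak convergence of the plan and of the resulting map. Their theorem on maps allows a general cost, any source with a density, and any target. It gives no explicit condition on the regularization $\varepsilon_n$ and no information on the size of the error, and they left rates of convergence as an open problem.

**Rates of convergence.** Sharp rates have since been obtained for the quadratic cost when $T$ is the gradient of a smooth, strongly convex function (Hütter & Rigollet, 2021; Manole et al., 2024). In that setting Kato & Wang (2026), improving on Pooladian & Niles-Weed (2021), bound the mean squared error of the entropic map by $O(n^{-2/d}+\varepsilon_n)$ for $d\ge5$. This regularity assumption already fails when a connected source is sent to a target with two components. Without it one can use Hölder stability of Monge maps, surveyed by Kato & Wang (2026). These estimates put conditions on the source and give slower rates.

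**Limit laws and random matching.** Under regularity assumptions, central limit theorems are known for empirical potentials (González-Sanz et al., 2026) and for entropic maps with decreasing regularization (Mordant, 2024). At the population level, Gaussian approximations and sharp expansions of entropic OT appear in Pal (2024) and Cardoso-Perelló et al. (2026).

The random matching literature mostly concerns $T=\mathrm{id}$. It describes the limiting cost (Barthe & Bordenave, 2013; Goldman & Trevisan, 2021), its independence of boundary conditions (Huesmann & Wachtel, 2026), spatial averages of the displacement (Goldman & Huesmann, 2022), and stationary transports (Huesmann & Sturm, 2013; Holroyd et al., 2022).

**Contributions.** We replace consistency by a limit law for the error, for both the plan (Theorem 1) and the map (Theorem 2). We need no regularity of $T$, no upper or lower bound on the densities, and no convexity or connectedness of the supports.

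For example, take the quadratic cost, a source density $f$, and $\varepsilon_n\log n=o(n^{-2/d})$. Then the errors $n^{1/d}(\bar\pi_n(X_i)-T(X_i))$ of the estimated map are asymptotically distributed as
$$\Big(\frac{\det DT(X)}{f(X)^2}\Big)^{1/(2d)}DT(X)^{1/2}\,W_0 .$$
Here $X\sim f$, the derivative $DT$ exists almost everywhere, and $W_0$ is an independent random vector whose law depends only on $d$.

Compared with Seguy et al., we additionally assume independent samples, compact supports, a smooth nondegenerate cost and $d\ge5$. Our conclusions concern convergence in distribution at the sample points.

*Notations.* We write $B(x,r)$ for a ball, $B_r=B(0,r)$, and $T\#\mu$ for a pushforward. The quadratic Wasserstein distance between measures of equal mass is $\mathsf W_2$. Constants $C$ may change from line to line.

## 2 Background on Optimal Transport

**The Monge map.** The following holds throughout.

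**Assumption 1.** Let $d\ge5$. The probability measures $\mu,\nu$ are supported in compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, and $\mu$ has a density $f$. The cost is $c\in C^2(\mathbb R^d\times\mathbb R^d)$. On $\mathcal X\times\mathcal Y$, the maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective and $\nabla^2_{xy}c$ is invertible.

This covers every cost that is a $C^2$ function of $x-y$ with positive definite Hessian. The Monge map $T$ exists and is unique. A Kantorovich potential $u$ is semiconcave, hence twice differentiable almost everywhere. Set
$$S(x)=\nabla^2_{xx}c(x,T(x))-\nabla^2u(x)\succeq0,\qquad \Gamma(x)=-\nabla^2_{xy}c(x,T(x)),$$
$$A=\Gamma^{-1}S^{1/2},\qquad \kappa=(\det S/f^2)^{1/d}.$$
Almost everywhere, $DT=\Gamma^{-1}S$. For $c=|x-y|^2/2$ we have $\Gamma=I$ and $S=DT$.

**Regularized OT between samples.** Let $\mathrm{OT}_\varepsilon(\alpha,\beta)$ be the minimum of $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta)$ over couplings of $\alpha$ and $\beta$. Let $\mu_n,\nu_n$ be the empirical measures of independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write a minimizer of $\mathrm{OT}_{\varepsilon_n}(\mu_n,\nu_n)$ as
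$$\pi_n=\frac1n\sum_{i,j}p_{ij}\,\delta_{(X_i,Y_j)},$$
where $p$ is doubly stochastic.

**Assumption 2.** We have $0\le\varepsilon_n\to0$ and $n^{2/d}\varepsilon_n\to\tau\in[0,\infty]$, and one of the following holds:

- **(a)** $n^{2/d}\varepsilon_n\log n\to0$;
- **(b)** $\nu$ has a density $g$, and $\int f\log f$ and $\int g\log g$ are finite.

Put $h_n=n^{-1/d}$ if $\tau<\infty$, and $h_n=\sqrt{\varepsilon_n}$ if $\tau=\infty$.

**OT between Poisson processes.** Let $\omega=(\xi,\xi')$ be two independent Poisson processes of unit intensity in $\mathbb R^d$, with joint law $P$. A *rule* is an array
$$q(x,y)=Q\big(y-x,\ (\omega\setminus\{x,y\})-x\big),\qquad x\in\xi,\ y\in\xi',$$
where $Q$ is measurable with values in $[0,1]$. It is a *coupling* if its row and column sums are almost surely all equal to one. For a stationary array $F$, put $\langle F\rangle=\mathbb E\sum_{x\in\xi\cap[0,1)^d}\sum_{y\in\xi'}F(x,y)$. For $t\ge0$ define
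$$\mathcal E_t(q)=\big\langle \tfrac12|x-y|^2q+t\,q\log q\big\rangle .$$
Let $\mathcal F(t)$ be the infimum of $\mathcal E_t$ over couplings with $\langle|x-y|^2q\rangle<\infty$.

The following auxiliary result, proved in the Appendix, defines the limit laws.

**Proposition 1.** *The value $\mathcal F(t)$ is finite and is attained by a unique coupling $q_t$. Add a point at the origin to $\xi$. Let $W_t$ be a point $y\in\xi'$ drawn with probability $q_t(0,y)$, and let $\bar W_t=\sum_yq_t(0,y)\,y$. The coupling $q_0$ is a matching, so $\bar W_0=W_0\neq0$ almost surely. For every $t$, $\mathbb P(\bar W_t\ne0)>0$.*

## 3 Limit Law of Regularized Plans

Consistency means that $y-T(x)$ is small under $\pi_n$. The first theorem gives its distribution at the scale $h_n$ (proof in the Appendix).

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac1n\sum_{i,j}p_{ij}\,\delta_{\left(X_i,\ (Y_j-T(X_i))/h_n\right)}\longrightarrow \mathrm{Law}(X,V)\quad\text{weakly, in probability}.$$
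*Here $X\sim\mu$ and, given $X=x$,*
$$V\sim\begin{cases}\sqrt{\kappa(x)}\,A(x)\,W_{\tau/\kappa(x)}&\text{if }\tau<\infty,\\[2pt] \mathcal N\big(0,A(x)A(x)^\top\big)&\text{if }\tau=\infty.\end{cases}$$
*The first expression is read as $0$ when $\kappa(x)=0$.*

Every sequence $n^{2/d}\varepsilon_n$ has subsequences converging in $[0,\infty]$. For measures of finite entropy, the typical error of the plan therefore has exact order $n^{-1/d}+\sqrt{\varepsilon_n}$, however $\varepsilon_n$ tends to zero.

The proof follows the objective method of Aldous (1992), in which local limits of optimizers are identified by matching upper and lower bounds on the optimal value. Near almost every point the problem is quadratic. The difficulty is that singularities of $T$ and irregularities of $f$ could move mass through the regular region. We exclude this by showing that their effect on the optimal value is $o(h_n^2)$.

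## 4 Limit Law of Estimated Maps

**Definition 1** (Barycentric projection). The barycentric projection of $\pi_n$ for the squared Euclidean distance is $\bar\pi_n(X_i)=\sum_jp_{ij}Y_j$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\Big(\mathrm{id},\ \frac{\bar\pi_n-T}{h_n}\Big)\#\mu_n\longrightarrow\mathrm{Law}(X,\bar V)\quad\text{weakly, in probability}.$$
*If $\tau<\infty$, then given $X=x$ we have $\bar V\sim\sqrt{\kappa(x)}\,A(x)\,\bar W_{\tau/\kappa(x)}$, read as $0$ when $\kappa(x)=0$. If $\tau=\infty$, then $\bar V=0$.*

This determines for which targets the order $n^{-1/d}$ is exact.

**Corollary 1.** *Let $\tau<\infty$ and let $I$ be uniform on $\{1,\dots,n\}$. Then $\bar\pi_n(X_I)-T(X_I)=O_{\mathbb P}(n^{-1/d})$. This error is $o_{\mathbb P}(n^{-1/d})$ if and only if $\nu$ is singular with respect to Lebesgue measure. If $\tau=0$, then $\mathbb P(\bar V=0)$ is the mass of the singular part of $\nu$.*

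## 5 Conclusion

In dimension at least five, the errors of regularized empirical plans and maps have limit laws determined by the cost, the source density and the almost everywhere derivative of the Monge map. Three cases are not settled here: dimensions $d\le4$, measures of infinite entropy outside regime (a), and the exact order of the error of the map when $\tau=\infty$, which we only show to be $o(\sqrt{\varepsilon_n})$.

# Appendix

## A Proofs

We use the Mecke formula for Poisson processes, which gives $\langle q\rangle=\int Q\,dw\,dP$ for a rule. We also use the mass transport principle: $\langle F\rangle$ is unchanged if $y$, rather than $x$, is restricted to the unit cube. Finally, we often use
$$p\log(Np)\ge\theta p-e^\theta/N\qquad(p\ge0,\ N>0,\ \theta\in\mathbb R).\tag{1}$$

### A.1 Proof of Proposition 1

Suppose a doubly stochastic array on $\omega$ uses extra randomness but has a jointly stationary law. Its conditional expectation given $\omega$ is then a coupling with the same second moment: the function $Q$ is the density of its Campbell measure with respect to $dw\,dP$.

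**Existence.** For $d\ge3$ there is a stationary matching of $\xi$ and $\xi'$ whose edge length has all moments (Holroyd et al., 2009, Theorem 1). Thus $\mathcal F(t)<\infty$.

Write $w=y-x$. For $t>0$ apply (1) with $N=1$ and $\theta=-|w|^2/(4t)$. For every $t\ge0$ we obtain $\mathcal E_t(q)\ge\frac14\langle|w|^2q\rangle-C$. Moreover, the part of $\mathcal E_t$ with $|w|>L$ is at least $-o(1)$ as $L\to\infty$, uniformly in $q$.

A minimizing sequence therefore has bounded second moments and a weak limit point in $L^2(dw\,dP)$. The moment bound lets the linear marginal constraints pass to the limit. Convexity gives lower semicontinuity on $\{|w|\le L\}$, so the limit is a minimizer.

**The case $t>0$.** Strict convexity gives uniqueness.

In each cube of a uniformly shifted grid, $q_t$ must be optimal among matrices with the same row and column sums in that cube. Otherwise we could lower $\mathcal E_t$. Finite entropic optimizers have product form and the cubes can be arbitrarily large, so $q_t(x,y)=a(x)b(y)e^{x\cdot y/t}$. The convex function $\Phi(z)=t\log\sum_yb(y)e^{z\cdot y/t}$ is finite on $\xi$, hence everywhere.

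Suppose $\bar W_t=0$ almost surely. Then $\nabla\Phi(x)=x$ on $\xi$. For each $R$, there is positive probability that $\xi'\cap B_R=\emptyset$ and that every point of $\partial B_3$ is within $1/2$ of $\xi$. On this event, monotonicity of $\nabla\Phi$ gives $|\nabla\Phi|\le11$ on $B_1$, so $\int_{B_1}\Delta\Phi\le C$. But $t\Delta\Phi(z)$ is the total variance of a law on $\xi'$ with mean $\nabla\Phi(z)$, so it is at least $R^2-121$ on $B_1$. For large $R$ this is a contradiction.

**The case $t=0$.** The average of two minimizers is a minimizer, so it suffices to show that every minimizer $q$ is $\{0,1\}$-valued. Suppose that one is not. We compare a square-root gain from noise with a bounded price, as in Imry–Ma arguments (Aizenman & Wehr, 1990).

*Step 1: paths.* Almost surely no cycle has zero alternating cost. Reoptimizing in the cubes of a shifted grid shows that the support of $q$ has no cycles.

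The edges with $0<q<1$ thus form a forest, and each of its vertices has degree at least two. In a large cube this forest has at most as many edges as vertices, so its mean degree is at most two. Its components are therefore bi-infinite paths, each with alternating weights $r,1-r$.

Choose $\delta>0$ such that the paths with $\delta\le r\le1-\delta$ have positive intensity. Let $\tilde q$ be $q$ with the weights on these paths set to $1/2$. Both $q\pm\delta(\tilde q-q)$ are couplings, so $\tilde q$ is also a minimizer. We replace $q$ by $\tilde q$. From now on, "path" means a path with weights $1/2$.

*Step 2: moving points at almost no cost.* Let $\alpha(x,\omega)$ be the row that $q$ assigns to $x$ when $x$ is added to $\xi$. Let $H$ be the set of triples $(x,x',\omega)$ with $|x-x'|\le1$ and
$$\alpha(x,\omega)=\alpha(x',\omega)=\tfrac12(\delta_y+\delta_{y'})\quad\text{for some }y\ne y'.$$
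Let $H_a\subset H$ be the subset where $|(x'-x)\cdot(y-y')|\ge a$ and $|x-y|,|x-y'|\le1/a$. Let $\varrho$ be the law of $(0,x',\omega)$, with $x'$ uniform in $B_1$ and independent of $\omega\sim P$.

Given $\omega$, there are countably many rows of the above form, and almost every point of a level set of $\alpha(\cdot,\omega)$ is a density point of it. By stationarity, $\varrho(H_a)>0$ for some $a>0$, which we fix.

Put $\Delta_x(y)=\frac12(|x'-y|^2-|x-y|^2)$, so that $|\Delta_x(y)|\le1+|x-y|$. Put $\bar\Delta=\int\Delta_x\,d\alpha(x,\omega)$. The set $H$ is symmetric in $x,x'$, and $\bar\Delta$ is antisymmetric on it. Translation invariance gives $\int_H\bar\Delta\,d\varrho=0$.

Fix $K\ge1$ and $R$. For a large even integer $\ell$, put $s=1/(2\ell)$ and $\lambda=Ks\le1/(2R^d)$. Take a uniformly shifted grid of side $R$. Independently in each cube containing at most $2R^d$ points of $\xi$, proceed as follows.

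1. Nominate at most one point $x\in\xi$, each with probability $\lambda$, and draw $x'$ uniformly in $B(x,1)$.
2. If $x'$ is in the cube, declare $x$ a *candidate* with probability equal to the conditional probability of $(x,x',\omega\setminus x)\in H$ given the other points in the cube.
3. Move a candidate to $x'$ if an independent fair sign $\zeta_x$ equals $+1$.

The transition kernel in each cube is symmetric, so the new configuration again has law $P$.

By the Mecke formula, the triples attached to candidates have intensity $\lambda\psi_R\,d\varrho$, where $0\le\psi_R\le1$ does not depend on $\lambda$. By martingale convergence, $\psi_R\to1_H$ in $\varrho$-probability. Thus, as $R\to\infty$,
$$e_R:=\int\bar\Delta\,\psi_R\,d\varrho\to0,\qquad m_R:=\int_{H_a}\psi_R\,d\varrho\to\varrho(H_a)>0 .$$
Write $\mathrm{cost}'$ for the quadratic cost per unit volume of an array evaluated at the new positions. Then
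$$\mathrm{cost}'(q)=\mathcal F(0)+\lambda e_R/2.\tag{2}$$

*Step 3: a flow that gains from the moves.* Give each path an independent uniform orientation and offset, and cut it into segments containing $2\ell$ points of $\xi$. In a segment, call these points $x_1,\dots,x_{2\ell}$, and call the neighbours of $x_i$ on the path $y_{i-1}$ and $y_i$. Let $\mathcal B$ denote all the randomness so far except the signs $\zeta$.

Let $\gamma$ be the mean absolute difference of two independent $\mathrm{Bin}(\ell,s)$ variables. Then $1/e\le\gamma\le1$. Put $\theta_i=\gamma s\min(i,2\ell-i)\le1/2$. If $x_i$ is a candidate, let
$$a_i=\theta_i\Delta_{x_i}(y_i)-\theta_{i-1}\Delta_{x_i}(y_{i-1}),$$
and otherwise let $a_i=0$. For each segment let $\sigma=-\operatorname{sign}\sum_i\zeta_{x_i}a_i$, with ties broken by a fair coin. Given $\mathcal B$, the signs $\sigma$ are independent and fair. Define
$$\phi(x_i,y_i)=\sigma\theta_i,\qquad \phi(x_i,y_{i-1})=-\sigma\theta_{i-1},$$
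and $\phi=0$ elsewhere. Then $|\phi|\le q$, and the column sums of $\phi$ vanish. Its row sum at $x_i$ is $\sigma\gamma s$ for $i\le\ell$ and $-\sigma\gamma s$ for $i>\ell$.

Given $\mathcal B$, the mean cost of $\phi$ on a segment, at the new positions, is $-\frac12\mathbb E\big[|\sum_i\zeta_{x_i}a_i|\,\big|\,\mathcal B\big]$. Let $Z$ count the candidates with $\ell/2<i\le3\ell/2$ whose triple is in $H_a$. For each of them,
$$|a_i|\ge a\gamma/4-s(1+1/a).$$
For large $\ell$, Khintchine's inequality bounds the mean cost by $-c_0\sqrt Z$, where $c_0>0$ depends only on $a$.

Write $[\,\cdot\,]$ for the expected sum over segments per unit volume. Then $[1]\le s$ and $[Z]=sKm_R/2$. Two given points are both nominated with probability at most $\lambda^2$, so $[Z^2]\le[Z]+s(\ell\lambda)^2\le sK^2$. Hölder's inequality gives $[\sqrt Z]\ge[Z]^{3/2}[Z^2]^{-1/2}$. Therefore
$$\mathrm{cost}'(\phi)\le-c_0\,s\sqrt K\,(m_R/2)^{3/2}.\tag{3}$$

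*Step 4: restoring the marginals.* Choose a set $\Theta\subset\xi\cup\xi'$ by including each point independently with probability $s$, subject to one conditioning in each segment. The condition is that
$$\#(\Theta\cap\{x_1,\dots,x_\ell\})-\#(\Theta\cap\{x_{\ell+1},\dots,x_{2\ell}\})$$
has sign $\sigma$, with ties broken by a fair coin. Since the $\sigma$ are independent and fair, $\Theta$ is an ordinary independent thinning given $\mathcal B$.

Given also $\zeta$ and $\sigma$, the point $x_i$ belongs to $\Theta$ with probability $s+\sigma\gamma s$ if $i\le\ell$, and $s-\sigma\gamma s$ if $i>\ell$. All other points have probability $s$.

Let $q^\Theta$ be the rule $q$ applied to $\omega\setminus\Theta$, at the old positions, after rescaling to unit intensity. Extend it by zero on $\Theta$. Its cost at the old positions is $(1-s)^{1-2/d}\mathcal F(0)\le\mathcal F(0)$.

We have $\langle(1+|w|)|q^\Theta-q|\rangle\to0$ as $s\to0$. Indeed, this is clear when $Q$ is continuous and local with bounded range in $w$. Such functions are dense in $L^1((1+|w|)\,dw\,dP)$, and $q\mapsto q^\Theta$ is bounded for the weighted norm, uniformly in $s\le1/2$.

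Given $\omega$ and $\Theta$, each point is a candidate with probability at most $\lambda$. The moves therefore have the same effect on $q^\Theta$ as on $q$, up to $o(\lambda)$:
$$\mathrm{cost}'(q^\Theta)\le\mathcal F(0)+\lambda e_R/2+o(\lambda).\tag{4}$$

*Step 5: contradiction.* The array
$$\frac{q+\phi+\mathbb E[q^\Theta\mid\mathcal B,\zeta,\sigma]}{2-s}$$
is nonnegative, stationary and doubly stochastic. The new configuration has law $P$, so the $\mathrm{cost}'$ of this array is at least $\mathcal F(0)$. Insert (2)–(4), divide by $s$, and let $\ell\to\infty$:
$$c_0\sqrt K\,(m_R/2)^{3/2}\le\mathcal F(0)+Ke_R .$$
Letting $R\to\infty$ and then $K\to\infty$ gives a contradiction. ∎

### A.2 From the stationary problem to cubes

Let $\Lambda=[0,R)^d$ with $R$ an integer, and let $N,N'$ count the points of $\xi,\xi'$ in $\Lambda$. Consider the matrices $p$ on these points that are substochastic, meaning that all row and column sums are at most one, and have total mass $\min(N,N')$. Let $\mathcal F_R(t)$ be $R^{-d}$ times the expected minimum of $\sum(\frac12|x-y|^2p+tp\log p)$ over such matrices.

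**Lemma 1.** $\limsup_{R\to\infty}\mathcal F_R(t)\le\mathcal F(t)$.

*Proof.* Put $\|q\|=\langle(1+|w|^2)|q|\rangle$. The functional $\mathcal E_t$ is continuous on rules for this norm. To see this, take $a,a'\in[0,1]$ and $m=|a-a'|$. Then $|a\log a-a'\log a'|\le m+m\log(1/m)$, and (1) gives $m\log(1/m)\le m(|w|^2+K)+e^{-|w|^2-K}$ for every $K$.

*Step 1: a local rule with small defect.* Let $q=q_t$. By uniqueness, it is symmetric under exchanging $\xi$ and $\xi'$. Let $\chi$ be a smooth probability density supported in $B_1$, and let $\chi_L=L^{-d}\chi(\cdot/L)$. For $x,y\in B(z,3L)$, let $q^z(x,y)$ be $q(x,y)$ averaged over the configuration outside $B(z,3L)$. Define the symmetric rule
$$k(x,y)=1_{|x-y|\le L}\int\frac{\chi_L(x-z)+\chi_L(y-z)}2\,q^z(x,y)\,dz .$$
Only $z\in B(x,2L)$ contribute, and for these $B(x,L)\subset B(z,3L)$. Uniformly in $z-x\in B_{2L}$, martingale convergence gives
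$$\big\|1_{|w|\le L}(q^z-q)\big\|\le2\int(1+|w|^2)\,\big|Q-\mathbb E[Q\mid\omega\cap B_L]\big|\,dw\,dP\longrightarrow0.\tag{5}$$
Hence $\|k-q\|\to0$ as $L\to\infty$.

Since $\int(\chi_L(y-z)-\chi_L(x-z))\,dz=0$, the row sum $r_x$ of $k$ satisfies
$$\begin{aligned}r_x-1={}&\int\chi_L(x-z)\Big(\sum_{|y-x|\le L}q^z(x,y)-1\Big)dz\\&+\frac12\sum_{|y-x|\le L}\int\big(\chi_L(y-z)-\chi_L(x-z)\big)(q^z-q)(x,y)\,dz .\end{aligned}$$
The first term lies in $[-1,0]$. Its mean square at a typical point is therefore at most $\langle q1_{|w|>L}\rangle=o(L^{-2})$.

For the second term, use $|\nabla\chi_L|\le CL^{-d-1}$, the bound $\sum_y|q^z-q|\le2$, and Cauchy–Schwarz. Its square is at most
$$CL^{-d-2}\int_{B(x,2L)}\sum_{|y-x|\le L}|y-x|^2|q^z-q|(x,y)\,dz,$$
whose mean is $o(L^{-2})$ by (5). Thus the root mean square $\rho$ of $r_x-1$ satisfies $L\rho\to0$. By symmetry the same holds for the column sums $r_y$.

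Now put $k^\circ(x,y)=k(x,y)/\max(1,r_x,r_y)$. This rule is symmetric and substochastic, and
$$1-\sum_yk^\circ(x,y)\le|r_x-1|+\sum_yk^\circ(x,y)|r_y-1| .$$
By Jensen's inequality and mass transport, the left side has root mean square at most $2\rho$. Since $k^\circ\le k$, $\langle k-k^\circ\rangle\le3\rho$ and $\|k-q\|\to0$, we also have $\|k^\circ-q\|\to0$.

*Step 2: the unmatched mass.* Restrict $k^\circ$ to $\Lambda$, and let $a_z\in[0,1]$ be the unmatched mass at a point $z\in\Lambda$ of either process. It depends only on the configuration in $B(z,6L)$. Let $s_z$ be the uniform law on the unit lattice cube containing $z$. Set
$$\varsigma=\sum_{x\in\xi\cap\Lambda}a_xs_x-\sum_{y\in\xi'\cap\Lambda}a_ys_y,\qquad \mathcal I(\varsigma)=\iint|z-z'|^{2-d}\,d\varsigma\,d\varsigma .$$
Expand $\mathbb E\,\mathcal I(\varsigma)$ over pairs of points. Pairs at distance greater than $12L$ cancel, by the Mecke formula, independence, and the symmetry between $\xi$ and $\xi'$.

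The other pairs contribute at most $C\,\mathbb E\sum_za_z^2V_z$, where $V_z=\sum_{|z'-z|\le12L}(1+|z-z'|)^{2-d}$. At a typical point, $V_z$ has mean $O(L^2)$ and variance $O(1)$. Points within $L$ of $\partial\Lambda$ contribute $o(R^d)$. By Cauchy–Schwarz,
$$\limsup_{R\to\infty}R^{-d}\,\mathbb E\,\mathcal I(\varsigma)\le C(L^2\rho^2+\rho).\tag{6}$$

*Step 3: completing the matrix.* Peyre (2018) proved that $\mathsf W_2(\alpha,\beta)\le2\|\alpha-\beta\|_{\dot H^{-1}(\alpha)}$. Mean-zero functions on a cube extend to $\mathbb R^d$ with comparable Dirichlet energy, with a constant independent of the side length. Hence, for measures of equal mass on $\Lambda$,
$$\alpha\ge\eta\,\mathrm{Leb},\quad\alpha-\beta=\varsigma+\text{const}\cdot\mathrm{Leb}\quad\Longrightarrow\quad\mathsf W_2^2(\alpha,\beta)\le C\,\mathcal I(\varsigma)/\eta.\tag{7}$$

We may discard the exponentially unlikely event $\min(N,N')<R^d/2$. Let $\upsilon$ be the uniform law on $\Lambda$. Applying (7) with $\sum_xs_x-\mathrm{Leb}$ in place of $\varsigma$ gives $\mathbb E\,\mathsf W_2^2(\sum_x\delta_x,N\upsilon)\le CR^d$, and likewise for $\xi'$.

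Fix $\eta\in(0,1)$ and suppose $N\ge N'$; the other case is symmetric. Transport
$$\sum_x(a_x+\eta)\delta_x\quad\text{optimally to}\quad\sum_y(a_y+\eta)\delta_y+(1+\eta)(N-N')\upsilon .$$
Let $e(x,y)$ be the mass sent from $x$ to $y$. To bound its cost, replace each $a_z\delta_z$ by $a_zs_z$, replace $\eta\sum_x\delta_x$ and $\eta\sum_y\delta_y$ by uniform measures, and apply (6) and (7). The triangle inequality gives
$$\limsup_{R\to\infty}R^{-d}\,\mathbb E\sum_{x,y}(1+|x-y|^2)e(x,y)\le C\Big(\eta+\frac{L^2\rho^2+\rho}{\eta}\Big).$$

The matrix $(k^\circ+e)/(1+\eta)$ is admissible. The derivative of $p\log p$ is at most $1$ on $(0,1]$, so
$$\limsup_R\mathcal F_R(t)\le\mathcal E_t\Big(\frac{k^\circ}{1+\eta}\Big)+C\Big(\eta+\frac{L^2\rho^2+\rho}\eta\Big).$$
Let $L\to\infty$ and then $\eta\to0$. ∎

### A.3 Geometry of an arbitrary Monge map

After changing $c$ away from $\mathcal X\times\mathcal Y$, we may assume that its first and second derivatives are bounded. Take optimal potentials satisfying, on all of $\mathbb R^d$,
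$$u(x)=\min_{y\in\mathcal Y}\big(c(x,y)-v(y)\big),\qquad v(y)=\min_{x\in\mathcal X}\big(c(x,y)-u(x)\big).$$
They are Lipschitz and semiconcave. Define
$$D(x,y)=c(x,y)-u(x)-v(y),\qquad \mathsf B(x,x')=D(x,T(x')).$$

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every point $u$ has a second-order expansion and $\nabla u$ has the corresponding first-order expansion. Let $\mathcal X_0\subset\mathcal X$ be a Borel set of full $\mu$-measure consisting of such points that are also Lebesgue points of $f$ with $0<f<\infty$. On $\mathcal X_0$, $T(x)$ is the only zero of $D(x,\cdot)$ in $\mathcal Y$, and $\nabla u(x)=\nabla_xc(x,T(x))$. Let $U=\{x\in\mathcal X_0:\det S(x)>0\}$.

**Lemma 2.**

*(i) For $x\in\mathcal X_0$, as $x'\to x$ in $\mathcal X_0$,*
$$T(x')-T(x)=\Gamma^{-1}S\,(x'-x)+o(|x'-x|),$$
$$\mathsf B(x,x')=\tfrac12(x'-x)\cdot S\,(x'-x)+o(|x'-x|^2),$$
*with $\Gamma$ and $S$ evaluated at $x$. Moreover, $\mathsf B(x,x')\le C_x|x-x'|^2$ for all $x'\in\mathcal X_0$, and $|y-T(x)|^2\le C_xD(x,y)$ for all $y\in\mathcal Y$.*

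*(ii) The measures $T\#(\mu|_U)$ and $T\#(\mu|_{U^c})$ are the absolutely continuous and singular parts of $\nu$. For almost every $x\in U$, we have $|x-x'|^2\le C_x\mathsf B(x,x')$ for all $x'\in\mathcal X_0$.*

*(iii) For $0<r\le1$, the set $\{D\le r^2\}\cap(\mathcal X\times\mathcal Y)$ is covered by $Cr^{-d}$ balls of radius $r$. Consequently $\iint_{\mathcal X\times\mathcal Y}e^{-D/s}\,dx\,dy\le Cs^{d/2}$ for all $s>0$.*

*Proof.* Assumption 1 and compactness give
$$|y-y'|\le C|\nabla_xc(x,y)-\nabla_xc(x,y')|\qquad(x\in\mathcal X,\ y,y'\in\mathcal Y).\tag{8}$$

(i) By (8), $T$ is continuous on $\mathcal X_0$. The first expansion follows by expanding $\nabla u(x')=\nabla_xc(x',T(x'))$. For the second, put $y'=T(x')$ and expand both brackets in
$$\mathsf B(x,x')=\big[c(x,y')-c(x',y')-\nabla_xc(x',y')\cdot(x-x')\big]-\big[u(x)-u(x')-\nabla u(x')\cdot(x-x')\big].$$
The upper bound on $\mathsf B$ follows because $\mathsf B$ is bounded. Finally, for all $z\in\mathbb R^d$,
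$$0\le D(x+z,y)\le D(x,y)+z\cdot\big(\nabla_xc(x,y)-\nabla_xc(x,T(x))\big)+C_x|z|^2 .$$
Minimize over $z$ and use (8).

(ii) By (i), $U$ is a countable union of sets on which $T$ has a Lipschitz inverse. By (i) and the area formula, $T(\mathcal X_0\setminus U)$ is Lebesgue null. This proves the first claim.

It follows that $v$ is differentiable at $T(x)$ for almost every $x\in U$. For such $x$, injectivity of $\nabla_yc$ shows that $x$ is the only zero of $D(\cdot,T(x))$ in $\mathcal X$. If $\mathsf B(x,x_k')\to0$, then $T(x_k')\to T(x)$ by (i). Every limit point of $(x'_k)$ is then such a zero, so $x_k'\to x$. Thus $\mathsf B(x,\cdot)$ is bounded below away from $x$, and near $x$ we use (i).

(iii) We use Minty's parametrization, as do Carlier et al. (2023). Let $C_0$ bound $\nabla^2_{xx}c$, so that $\varphi=C_0|\cdot|^2/2-u$ is convex. Suppose $D(x,y)\le r^2$, and put $z=C_0x-\nabla_xc(x,y)$. The convex function $C_0|\cdot|^2/2-c(\cdot,y)+v(y)$ lies below $\varphi$ and has gradient $z$ at $x$. Therefore
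$$\varphi(x')\ge\varphi(x)-r^2+z\cdot(x'-x)\qquad\text{for all }x'.$$

Write $x+z=x^*+z^*$ with $z^*\in\partial\varphi(x^*)$. The pair $(x^*,z^*)$ is a Lipschitz function of $x+z$, which ranges over a bounded subset of $\mathbb R^d$. Take $x'=x^*$ above and add the subgradient inequality at $x^*$. This gives $|x-x^*|=|z-z^*|\le r$. By (8), the map $(x,y)\mapsto(x,z)$ has a Lipschitz inverse, and the covering follows.

In particular $\mathrm{Leb}(\{D\le r^2\}\cap(\mathcal X\times\mathcal Y))\le Cr^d$ for all $r>0$, which gives the integral bound. ∎

**Good sets.** By the theorems of Lusin and Egorov, there are increasing sequences of compact sets $G^+\subset U$ and $G^0\subset\mathcal X_0\setminus U$ such that $G=G^+\cup G^0$ satisfies $\mu(G)\uparrow1$ and the following:

- $f$, $S$ and $\Gamma$ are continuous on $G$.
- The constants $C_x$ in (i) are bounded on $G$, and those in (ii) are bounded on $G^+$.
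- The expansions in (i) and the convergence $r^{-d}\int_{B(x,r)}|f-f(x)|\to0$ are uniform over $x\in G$. In particular, $\mu(B(x,r))\le C_Gr^d$ on $G$.

In case (b), $\mu(U)=1$ and we take $G^0=\emptyset$. We write $\delta(G)$ for any quantity that tends to zero along this sequence of sets.

### A.4 Upper bound on the optimal value

We may realize $Y_j=T(X_j')$, with $X_j'\sim\mu$ i.i.d. and independent of the $X_i$. Put
$$h=h_n,\qquad N=nh^d,\qquad b_{ij}=\mathsf B(X_i,X'_j)/h^2 .$$
Thus $N=1$ if $\tau<\infty$, and $N\to\infty$ if $\tau=\infty$. Let $\tau_n=0$ in case (a) and $\tau_n=\varepsilon_n/h^2$ otherwise. Define
$$J_n(p)=\frac1n\sum_{i,j}\big(b_{ij}p_{ij}+\tau_np_{ij}\log(Np_{ij})\big).$$
The difference $c-D$ is a sum of functions of one variable, and $0\le\mathrm{KL}(\pi|\mu_n\otimes\nu_n)\le\log n$ for every coupling $\pi$. In both cases, the matrix of $\pi_n$ therefore satisfies
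$$J_n(p)\le\min J_n+o(1)\tag{9}$$
with a deterministic remainder. The minimum is over doubly stochastic matrices.

If $\tau<\infty$, let $\mathcal L=\kappa\mathcal F(\tau/\kappa)$, with $\mathcal L=0$ where $\kappa=0$. If $\tau=\infty$, let $\mathcal L=-\log\big((2\pi)^{d/2}f/\sqrt{\det S}\big)$.

**Lemma 3.** $\limsup_n\mathbb E\min J_n\le\int_G\mathcal L\,d\mu+\delta(G)$.

*Proof.* We use a known bound (Chizat et al., 2020; Manole & Niles-Weed, 2024). For $d\ge5$ and any probability measure $\alpha$ on a fixed ball, with empirical measure $\alpha_m$,
$$\mathbb E\sup_\varphi\Big|\int\varphi\,d(\alpha_m-\alpha)\Big|\le Cm^{-2/d},$$
where $\varphi$ ranges over convex $1$-Lipschitz functions. Both $c$-transforms and their entropic versions are Lipschitz and semiconcave, with constants depending only on $c$. Applying the semi-dual formula to one marginal at a time gives, for all $\varepsilon\ge0$,
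$$\mathbb E\,\mathrm{OT}_\varepsilon(\alpha_m,\beta_m)\le\mathrm{OT}_\varepsilon(\alpha,\beta)+Cm^{-2/d}.\tag{10}$$

*The case $\tau<\infty$.* We use tiling and dyadic merging, as in Barthe & Bordenave (2013). Partition $G$ into finitely many Borel sets $G_k$. Choose constants $0<f_k\le f$ on $G_k$, and matrices $S_k$ such that $S_k-S$ is uniformly positive definite on $G_k$. By refining the partition, $f_k$ and $S_k$ can be taken uniformly as close to $f$ and $S$ as we wish. Put $\kappa_k=(\det S_k/f_k^2)^{1/d}$.

Write $\mu=\mu^0+\sum_kf_k\mathrm{Leb}|_{G_k}$, and label each $X_i$ and $X'_j$ by its component in this mixture. Let $\eta$ be the mass of $\mu^0$.

Among the points of the component $\mu^0$, set aside the excess points of the larger sample at random and match the others optimally. The map $T$ is optimal between $\mu^0$ and $T\#\mu^0$, with potentials $u,v$. By (10) with $\varepsilon=0$ and Jensen's inequality, these points contribute at most $C\eta^{1-2/d}$ to $\mathbb EJ_n$. This constant does not depend on $G$.

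For component $k$, use the coordinates $n^{1/d}(S_k/\kappa_k)^{1/2}x$. Both samples have unit intensity on the image of $G_k$. For two points with difference $w$ in these coordinates we have $b_{ij}\le C|w|^2$. We also have $b_{ij}\le\kappa_k|w|^2/2$ when $w$ is bounded and $n$ is large.

Tile space by cubes of side $R$. In each tile use the minimizer from the definition of $\mathcal F_R(\tau/\kappa_k)$. By Lebesgue's density theorem, all but a vanishing fraction of $G_k$ lies in tiles that it fills up to a vanishing fraction. In those tiles the configuration converges to $P$ in total variation. The contribution of a tile is zero if it is empty, and is bounded in absolute value by $C_R$ times the square of its number of points. The tiles therefore contribute at most
$$f_k|G_k|\,\kappa_k\mathcal F_R(\tau/\kappa_k)+o(1).$$

Next merge tiles dyadically, coupling as much of the remaining mass as possible at each level. The mass left in a cube of side $r$ is the difference of its two counts, which has mean absolute value $O(r^{d/2})$. There are $O(nr^{-d})$ such cubes, and coupling this mass at the next level increases $nJ_n$ by $O(r^2)$ per unit. Summing over $r=R,2R,\dots$ gives a contribution $O(R^{2-d/2})$.

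The total mass still unmatched, over all components, has mean $O(\sqrt n)$. Coupling it arbitrarily contributes $O(n^{2/d-1/2})=o(1)$.

Now let $n\to\infty$, then $R\to\infty$ using Lemma 1, and finally refine the partition, so that $\eta\to\mu(G^c)$. The function $\kappa\mapsto\kappa\mathcal F(\tau/\kappa)$ is concave, hence continuous on $(0,\infty)$. It is linear when $\tau=0$, which is the only case in which $G^0$ can be nonempty. This gives the claim.

*The case $\tau=\infty$.* Here $n^{-2/d}=o(h^2)$. By (10), and because pushing forward by $T$ decreases KL, it suffices to find a coupling $\gamma$ of $\mu$ with itself for which
$$\int\Big(\frac{\mathsf B}{h^2}+\log\frac{h^d\,d\gamma}{d(\mu\otimes\mu)}\Big)d\gamma\tag{11}$$
obeys the stated bound.

Let $g_x$ be the density of $\mathcal N(0,h^2S(x)^{-1})$. Let $\gamma_1$ have Lebesgue density
$$1_{G\times G}(x,x')\min\big\{f(x)g_x(x'-x),\ f(x')g_{x'}(x'-x)\big\}.$$
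Its two marginals are equal and dominated by $\mu$. Substitute $x'=x+hw$ and use the density theorem and dominated convergence. The mass of $\gamma_1$ tends to $\mu(G)$, and its value in (11) tends to $\int_G\mathcal L\,d\mu$.

The remaining marginal $\alpha$ has mass $\eta_n\to\mu(G^c)$. By Lemma 2(iii), we can partition $\mathcal X_0$ into at most $Ch^{-d}$ cells on each of which $(x,T(x))$ varies by at most $2h$. Within a cell,
$$\mathsf B(x,x')\le\mathsf B(x,x')+\mathsf B(x',x)\le C|x-x'|\,|T(x)-T(x')|\le Ch^2 .$$
Let $\alpha_k$ be the restrictions of $\alpha$ to the cells of positive mass $m_k$, and put $\gamma_2=\sum_k\alpha_k\otimes\alpha_k/m_k$. Its value in (11) is at most
$$C\eta_n+\sum_km_k\log(h^d/m_k)\le C\eta_n+\eta_n\log(C/\eta_n).$$
By the log-sum inequality, the value of $\gamma_1+\gamma_2$ exceeds the sum of the two values by at most the binary entropy of $\eta_n$. ∎

### A.5 Proof of Theorems 1 and 2

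Write $\mathbb S_n[\,\cdot\,]=\mathbb E\frac1n\sum_{i,j}(\cdot)$. It suffices to test both statements against a bounded Lipschitz function $F$. It also suffices to consider the rows with $X_i\in G$, for each good set $G$.

**Step 1: discarding bad rows and long edges.** Let $\tau^*=1+\sup_n\tau_n$. By (1), for every $s\ge0$,
$$b_{ij}p_{ij}+\tau_np_{ij}\log(Np_{ij})\ge\tfrac12b_{ij}p_{ij}-\tau_n\Big(sp_{ij}+N^{-1}e^{-s-b_{ij}/(2\tau^*)}\Big).\tag{12}$$

We claim that the rows with $X_i\notin G$ contribute at least $-\delta(G)$ to $\mathbb EJ_n(p)$. In case (a) their contribution is nonnegative. In case (b), take $s=K+\log^+f(X_i)+\log^+g(Y_j)$. By Lemma 2(iii) and the marginal constraints, their contribution is at least
$$-\tau^*\Big(3K\mu(G^c)+\int(\log f-K)_+\,d\mu+\int(\log g-K)_+\,d\nu+Ce^{-K}\Big).$$
Optimizing over $K\ge0$ proves the claim.

For $X_i\in G^+$, $b_{ij}$ is comparable to $|X_i-X'_j|^2/h^2$, and $\mu(B(X_i,r))\le C_Gr^d$. Hence, with $s=0$, the exponential terms of (12) on these rows have bounded $\mathbb S_n$-sum. The part of that sum with $|X_i-X'_j|>Lh$ tends to zero as $L\to\infty$, uniformly in $n$. So these long edges contribute at least $-o(1)$ as $L\to\infty$.

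Combining (12) with (9) and Lemma 3 also gives
$$\limsup_n\mathbb S_n\big[1_G(X_i)\,b_{ij}p_{ij}\big]<\infty.\tag{13}$$
By Lemma 2(i),
$$|Y_j-T(X_i)|^2/h^2\le C_G\,b_{ij}\qquad(X_i\in G).\tag{14}$$
By (13) and (14), long edges from $G^+$ are negligible both for the plan and for its row means.

**Step 2: the case $\tau=\infty$.** Here $\tau_n=1$. Put $Z_i=N^{-1}\sum_je^{-b_{ij}}$ and $\hat p_{ij}=e^{-b_{ij}}/(NZ_i)$. Row $i$ contributes
$$\mathrm{KL}(p_{i\cdot}|\hat p_{i\cdot})-\log Z_i$$
to $nJ_n(p)$. Uniformly over $x\in G$,
$$\mathbb E[Z_i\mid X_i=x]=h^{-d}\int e^{-\mathsf B(x,x')/h^2}d\mu(x')\longrightarrow e^{-\mathcal L(x)} .$$
Jensen's inequality, Step 1 and Lemma 3 give
$$\limsup_n\mathbb E\frac1n\sum_i1_G(X_i)\,\mathrm{KL}(p_{i\cdot}|\hat p_{i\cdot})\le\delta(G).$$
The left side increases with $G$, so it is zero. By Pinsker's inequality we may replace $p$ by $\hat p$ in Theorem 1.

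Given $X_i=x\in G$ and a bounded continuous $\psi$, the sum $N^{-1}\sum_je^{-b_{ij}}\psi((X_j'-x)/h)$ has variance $O(1/N)$. Its mean tends to $f(x)\int e^{-w\cdot S(x)w/2}\psi(w)\,dw$. Hence
$$\sum_j\hat p_{ij}\,\delta_{(X'_j-x)/h}\to\mathcal N(0,S(x)^{-1})\quad\text{weakly, in probability}.$$
The expansion of $T$ maps this law to $\mathcal N(0,\Gamma^{-1}S\Gamma^{-\top})=\mathcal N(0,AA^\top)$, which proves Theorem 1 in this case. The convergence holds for a typical row of $p$, so by (13) and (14) its mean tends to zero in probability. This proves Theorem 2 in this case.

**Step 3: local limits when $\tau<\infty$.** On $U$ let $M=(S/\kappa)^{1/2}$, so that $\det M=f$. For $X_i\in U$, apply the map $z\mapsto n^{1/d}M(X_i)(z-X_i)$ to both samples. Let $w_{ij}$ be the image of $X'_j$, and let $\omega_{ij}$ be the image of the points other than $X_i$ and $X_j'$. Put
$$\mathsf e_{ij}=(X_i,w_{ij},\omega_{ij}),\qquad \mathsf m=\mu|_U\otimes dw\otimes P .$$
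Call a function of $(x,w,\omega)$ *local* if, for some $G^+$ and $L$, it vanishes unless $x\in G^+$ and $|w|\le L$, and it depends on $\omega$ only through a fixed bounded set.

By Poisson approximation at Lebesgue points, $\mathbb S_n[\delta_{\mathsf e_{ij}}]\to\mathsf m$ in total variation on each such local $\sigma$-field. The configurations seen from two distinct points are asymptotically independent. Hence averages over $i$ of bounded local functions of the configuration seen from $X_i$ obey a law of large numbers in $L^2$.

Take any subsequence. By weak-* compactness on each local $\sigma$-field, a diagonal argument and martingale convergence, there are a further subsequence and bounded functions $Q,Q^{(2)},\mathsf H$ such that
$$\mathbb S_n\big[(p_{ij},\ p_{ij}^2,\ p_{ij}\log p_{ij})\,\Psi(\mathsf e_{ij})\big]\longrightarrow\int(Q,\ Q^{(2)},\ \mathsf H)\,\Psi\,d\mathsf m\tag{15}$$
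for every bounded local $\Psi$.

For rational $a\in(0,1]$, pass to the limit in the inequalities $p^2\le p$, $(p-a)^2\ge0$ and
$$p\log p\ge a\log a+(1+\log a)(p-a)+\tfrac12(p-a)^2 .$$
Letting $a\to Q$ gives, almost everywhere,
$$Q^2\le Q^{(2)}\le Q,\qquad \mathsf H\ge Q\log Q+\tfrac12(Q^{(2)}-Q^2).\tag{16}$$

We claim that $Q(x,\cdot)$ defines a coupling for almost every $x\in U$. Its second moment is finite by (13).

For the rows, multiply $\sum_jp_{ij}=1$ by a bounded local function of $X_i$ and the configuration seen from $X_i$. By (13) and (15) we can pass to the limit. The Mecke formula then shows that the row sums equal one.

For the columns, let $\Psi\ge0$ be a bounded continuous function of $x\in G^+$ and of a configuration, depending on the latter only through a bounded set. Multiply
$$\sum_ip_{ij}1_{G^+}(X_i)1_{|w_{ij}|\le L}\le1$$
by $1_{G^+}(X_j')$ times $\Psi$ evaluated at $X_j'$ and the configuration seen from $X_j'$. On the left, $X'_j\in G^+$ except for a vanishing proportion of pairs, by the density theorem. Since $M$ is continuous on $G^+$, inside $\Psi$ we may replace the location $X'_j$ by $X_i$ and the frame $M(X_j')$ by $M(X_i)$, keeping the configuration centred at $X_j'$. The result is a local function of $\mathsf e_{ij}$, so (15) applies.

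Letting $L\to\infty$ shows that the column sums are at most one. Their mean is one by mass transport, so they equal one. This proves the claim.

**Step 4: identifying the limit.** For $X_i\in G^+$ and bounded $w_{ij}$, uniformly,
$$b_{ij}=\tfrac12\kappa(X_i)|w_{ij}|^2+o(1),\qquad\frac{Y_j-T(X_i)}h=\sqrt{\kappa(X_i)}\,A(X_i)w_{ij}+o(1).\tag{17}$$

We bound $\mathbb EJ_n(p)$ from below. Use (15)–(17) for the terms with $X_i\in G^+$ and $|w_{ij}|\le L$. Use Step 1 for the long edges and the rows outside $G$. Rows in $G^0$ occur only when $\tau_n=0$. Letting $L\to\infty$ and comparing with (9) and Lemma 3 gives
$$\begin{aligned}&\limsup_n\mathbb S_n\big[1_{G^0}(X_i)b_{ij}p_{ij}\big]+\frac\tau2\int_{x\in G^+}(Q^{(2)}-Q^2)\,d\mathsf m\\&\qquad+\int_{G^+}\kappa\Big(\mathcal E_{\tau/\kappa}(Q(x,\cdot))-\mathcal F(\tau/\kappa)\Big)d\mu\ \le\ \delta(G).\end{aligned}$$
All three terms are nonnegative and increase with $G$, so all three vanish. This has three consequences.

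- By (14), the rescaled errors of the plan and of the map tend to zero on $G^0$. This is the assertion of both theorems where $\kappa=0$.
- By Proposition 1, $Q(x,\cdot)$ is the rule $q_{\tau/\kappa(x)}$ for almost every $x\in U$.
- We have $Q^{(2)}=Q^2$. For $\tau>0$ this follows from the second term. For $\tau=0$ it follows from (16), because $q_0$ is a matching.

**Step 5: conclusion.** Let $K$ be a $[0,1]$-valued local function supported in $\{x\in G^+,|w|\le L\}$. Since $Q^{(2)}=Q^2$, (15) gives
$$\mathbb S_n\big[1_{G^+}(X_i)1_{|w_{ij}|\le L}\,(p_{ij}-K(\mathsf e_{ij}))^2\big]\longrightarrow\int_{x\in G^+,\,|w|\le L}(Q-K)^2\,d\mathsf m .$$
Fix $\eta>0$. Choose $L$ large using (13), and then choose $K$ close to $Q$ on this set. By Cauchy–Schwarz we can arrange that
$$\limsup_n\mathbb S_n\big[1_{G^+}(X_i)(1+|w_{ij}|)\,|p_{ij}-K(\mathsf e_{ij})|\big]+\int_{x\in G^+}(1+|w|)|Q-K|\,d\mathsf m\le\eta.\tag{18}$$

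The quantities to be averaged over the rows with $X_i\in G^+$ are
$$\sum_jp_{ij}F\Big(X_i,\frac{Y_j-T(X_i)}h\Big)\qquad\text{and}\qquad F\Big(X_i,\frac{\bar\pi_n(X_i)-T(X_i)}h\Big).$$
By (14), (17) and (18), up to a mean absolute error $C\eta+o(1)$ they may be replaced by
$$\sum_jK(\mathsf e_{ij})F\big(X_i,\sqrt\kappa Aw_{ij}\big)\qquad\text{and}\qquad F\Big(X_i,\sqrt\kappa A\sum_jK(\mathsf e_{ij})w_{ij}\Big).$$
Here $\kappa$ and $A$ are evaluated at $X_i$, and the first expression is truncated to $[-\|F\|_\infty,\|F\|_\infty]$.

These are bounded local functions of the configuration seen from $X_i$, so the law of large numbers of Step 3 applies. By (18) and the Mecke formula, their limits are within $C\eta$ of
$$\mathbb E\big[1_{G^+}(X)F(X,V)\big]\qquad\text{and}\qquad\mathbb E\big[1_{G^+}(X)F(X,\bar V)\big].$$
Let $\eta\to0$ and then $\mu(G)\to1$. The limits do not depend on the subsequence, so the full sequences converge. ∎

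### A.6 Proof of Corollary 1

By Theorem 2, $n^{1/d}(\bar\pi_n(X_I)-T(X_I))$ converges in distribution to $\bar V$, and is therefore tight. The matrix $\sqrt\kappa A$ is invertible on $U$ and zero elsewhere. By Proposition 1, $\bar V=0$ almost surely if and only if $\mu(U)=0$, and $\mathbb P(\bar V=0)=\mu(U^c)$ when $\tau=0$. By Lemma 2(ii), $\mu(U^c)$ is the mass of the singular part of $\nu$. ∎
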